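\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, amsfonts, cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Risk-Sensitive Control Is Asymptotically Tail-Optimal,\\
Uniformly over Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of minimizing the probability that the quadratic cost of
a partially observed linear Gaussian system exceeds a threshold, over all
nonlinear causal controllers. The classical risk-sensitive controller keeps
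this probability below the Chernoff bound $e^{-\I}$. We prove that no
controller can reduce it below $e^{-(1+\varepsilon)\I}$, where
$\varepsilon=O((\log\log\I/\log\I)^2)$ depends on $\I$ alone. The horizon,
dimensions, system matrices and noise covariance are arbitrary. Consequently,
the optimal value-at-risk, conditional value-at-risk and entropic
value-at-risk are asymptotically equivalent at small risk levels, uniformly
over systems. The polylogarithmic rate is necessary: on a family of prediction
problems, a nonlinear controller improves on the exponent of every affine
controller by a factor $1+\Omega(1/\log^6\I)$. The proof controls both the
fluctuations of the loss and the effect of a disturbance shift by the operator
norm of a single closed-loop map.
\end{abstract}

\section{INTRODUCTION}
Safety specifications often require that an accumulated cost exceed a given
level only with very small probability. For linear systems with Gaussian noise
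and quadratic cost, the usual design tool is the risk-sensitive, or
linear-exponential-quadratic-Gaussian (LEQG),
controller~\cite{jacobson,whittle}. It is affine, easy to compute, and
optimizes the Chernoff bound on the failure probability. However, optimizing a
bound does not tell us how well another controller could do on the probability
itself. That objective is nonconvex, and a nonlinear controller can react to
how much of the cost budget remains.

Chertkov, Kolokolov and Lebedev~\cite{chertkov} posed this \emph{tail-optimal}
linear-quadratic problem. For long horizons, and under a stability assumption,
they reduced it to an optimization over a stationary gain matrix. Duality
between large deviations control and risk-sensitive control has been proved
for portfolio models by Pham~\cite{pham}, Hata, Nagai and Sheu~\cite{hns}, and
Nagai~\cite{nagai}. These results fix a time-homogeneous model and let the
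horizon grow. They do not give a guarantee for a given finite-horizon problem.

For finite horizons, tail criteria can be optimized by dynamic programming on
an augmented state space~\cite{bauerle}, which scales poorly with dimension.
Scalable methods use upper bounds~\cite{chapman}, approximations of nested
risk criteria~\cite{sopasakis}, or surrogates over affine
policies~\cite{kumagai}. Chapman and Lessard~\cite{chapman} also point out
that the LEQG criterion lacks a precise interpretation beyond its
mean-variance approximation. To our knowledge, it has remained open whether
LEQG is nearly tail-optimal whenever failure is rare, regardless of the system
and the horizon.

In this work, we answer this question on the logarithmic scale. We start from
an idea of Herceg and Antunes~\cite{herceg}, developed to certify learned
controllers. In system level coordinates~\cite{sls}, the operator norm of the
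closed-loop map is both a controller-dependent concentration proxy and the
sensitivity of the loss to a shift of the disturbances, and the two can be
combined with a change of measure. In~\cite{herceg} this bounds the risk of a
distribution over linear controllers from above. We change the measure of the
disturbances instead, and bound the failure probability of \emph{every}
controller from below. The main difficulty is that the relevant closed-loop
norm is not bounded by any constant multiple of the optimal $H_\infty$ norm.

\textbf{Contributions:}
Let $p^\star$ be the least failure probability over all controllers, and let
$e^{-\I}$ be the optimized Chernoff bound. First, we prove that
\[
\I\le\log\frac1{p^\star}\le
\I+\kappa\,\I\Big(\frac{\log\log\I}{\log\I}\Big)^2
\]
for every system with $\I\ge\kappa$, where $\kappa$ is a universal constant
(Theorem~\ref{thm:main}). No stationarity, stabilizability or state feedback
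is assumed. Second, we construct systems with arbitrarily large $\I$ and
\[
\log\frac1{p^\star}\ge\I+\frac{\I}{\kappa\log^6\I}
\]
(Theorem~\ref{thm:example}), whereas affine controllers never exceed the
exponent $\I+47\,\I^{2/3}$ for large $\I$. The worst-case relative benefit of
nonlinear feedback thus vanishes, but more slowly than any power of $\I$. We
do not determine the exact power of the logarithm.

Section~\ref{sec:formulation} sets up the problem and recalls LEQG control.
Section~\ref{sec:certificate} proves a lower bound for all controllers in
terms of one closed-loop norm. Section~\ref{sec:norm} bounds that norm and
derives the main theorem. Section~\ref{sec:example} gives the example.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator
norm, $I$ for the identity, and $x_+=\max\{x,0\}$. The sequence
$(w_0,\dots,w_t)$ is $w_{0:t}$. A block matrix $\Phi$ is \emph{causal} if
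$\Phi_{tj}=0$ for $j>t$, and \emph{strictly anticausal} if $\Phi_{tj}=0$ for
$j\le t$. The symbol $\kappa$ denotes a universal positive constant, which may
change between occurrences.

\section{Problem formulation}
\label{sec:formulation}
This section collects standard material. We include short derivations because
the later proofs use these particular coordinates.

\subsection{System dynamics and control}
For $t\in\{0,\dots,T-1\}$, consider
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t+n_t,\qquad y_t=C_tx_t+\nu_t.
\label{eq:plant}
\end{equation}
The vector $(x_0,n_{0:T-1},\nu_{0:T-1})$ is Gaussian with known mean and
covariance, both arbitrary. A \emph{controller} $\pi$ is a sequence of Borel
maps $u_t=\pi_t(y_{0:t})$. Its loss is
\[
\ell_\pi=\sum_{t=0}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t,
\qquad Q_t,R_t\succeq0 .
\]
Our lower bounds on failure probabilities extend to randomized controllers by
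conditioning on the random seed.

\begin{assumption}
\label{ass:convex}
For fixed noise, the loss is strictly convex in $u=u_{0:T-1}$. This holds, for
example, if all $R_t\succ0$. $\hfill\square$
\end{assumption}

\subsection{Lifted closed-loop responses}
Let $y^\circ$ be the output under zero input. The difference $y_t-y_t^\circ$
is a linear function of $u_{0:t-1}$. By induction, causal functions of $y$ and
causal functions of $y^\circ$ therefore generate the same input
processes~\cite{purified}. Whitening the innovations of $y^\circ$ gives
independent standard Gaussian blocks $w_0,\dots,w_{T-1}$ such that $w_{0:t}$
and $y^\circ_{0:t}$ are affine functions of each other. A last block $w_T$
whitens the remaining randomness. Blocks may be empty. Let $\PP$ be the law of
$w=w_{0:T}$.

The loss has the form $\|F_uu+F_ww+f_0\|^2$, and $F_u$ is injective by
Assumption~\ref{ass:convex}. Factor $F_u^\top F_u=\Gamma^\top\Gamma$ with
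$\Gamma$ causal. Then $F_u\Gamma^{-1}$ has orthonormal columns. Projecting on
its range and on the orthogonal complement gives
\[
\ell_\pi=\|\Gamma u+\bar Nw+\bar n\|^2+\|Dw+d\|^2 .
\]
Let $N$ be the strictly anticausal part of $\bar N$. The substitution
$v=\Gamma u+(\bar N-N)w+\bar n$ is causal and causally invertible. Hence a
controller is a sequence of Borel maps $v_t(w_{0:t})$, and
\begin{equation}
\ell_\pi(w)=\|z_\pi(w)\|^2,\qquad
z_\pi(w)=\begin{bmatrix}Dw+d\\ v(w)+Nw\end{bmatrix}.
\label{eq:lifted}
\end{equation}
We call $v_t+(Nw)_t$ the \emph{control row} $t$. For an affine controller,
$z_\pi=Mw+m$, and the \emph{achievable} closed-loop maps are
\begin{equation}
M=\begin{bmatrix}D\\ N+\Phi\end{bmatrix},\qquad\Phi\text{ causal}.
\label{eq:achievable}
\end{equation}

For $0\le t\le T$, let $H_t$ be the submatrix of $M$ formed by the rows of $D$
and the control rows $j<t$, and by the block columns $j\ge t$. It does not
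depend on $\Phi$. Set
\[
\gamma:=\max_{0\le t\le T}\|H_t\|_\op .
\]
If $\gamma=0$, then $D=0$, $N=0$ and the problem is trivial. We assume
$\gamma>0$.

\subsection{Risk-sensitive control}
For $0\le\theta<\gamma^{-2}$, define
\[
\Lambda(\theta):=\inf_\pi\log\E_\PP\exp(\theta\ell_\pi/2).
\]
The next theorem combines the LEQG solution with Arveson's distance formula.
It identifies $\gamma$ as the optimal $H_\infty$ norm.

\begin{theorem}[cf.~\cite{jacobson,whittle,glover,arveson}]
\label{thm:leqg}
For $0<\theta<\gamma^{-2}$, the infimum is attained by an affine controller
$\pi_\theta$, whose closed-loop map satisfies $\theta\|M_\theta\|_\op^2<1$.
The function $\Lambda$ is smooth and tends to infinity as
$\theta\uparrow\gamma^{-2}$. Some achievable map $Y$ has $\|Y\|_\op=\gamma$.
\end{theorem}
\begin{proof}
Write $H_t=[h_t\ \,G_t]$, where $h_t$ is block column $t$. Then $H_{t+1}$ is
$G_t$ with control row $t$ appended. Define $r_0=d$ and
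$r_{t+1}=(r_t+h_tw_t,\,v_t)$, so that $z_\pi=r_T+h_Tw_T$.

Two identities drive the dynamic programming recursion. With
$S_t=I-\theta G_tG_t^\top$ and $\bar S_t=I-\theta H_tH_t^\top\succ0$, a
Gaussian integral gives
\[
\E\,e^{\frac\theta2(r+h_tw_t)^\top S_t^{-1}(r+h_tw_t)}
=\sqrt{\frac{\det S_t}{\det\bar S_t}}\;
e^{\frac\theta2r^\top\bar S_t^{-1}r}.
\]
Since $S_t$ is the leading block of $\bar S_{t+1}$, we also have
\[
\min_v\,(r,v)^\top\bar S_{t+1}^{-1}(r,v)=r^\top S_t^{-1}r,
\]
with a minimizer linear in $r$. Starting from $S_T=I$, backward induction
yields an affine optimal controller and
\[
2\Lambda(\theta)=\theta\,d^\top\bar S_0^{-1}d
+\sum_{t=0}^T\log\frac{\det S_t}{\det\bar S_t}.
\]
All terms are smooth and nonnegative. For the largest $t$ with
$\|H_t\|_\op=\gamma$ we have $\|G_t\|_\op<\gamma$, so that term diverges as
$\theta\uparrow\gamma^{-2}$. Finiteness of the exponential moment forces
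$\theta\|M_\theta\|_\op^2<1$. Any limit point $Y$ of $M_\theta$ as
$\theta\uparrow\gamma^{-2}$ is achievable and has norm at most $\gamma$. It
contains every $H_t$, so its norm equals $\gamma$.
\end{proof}

\subsection{Problem statement}
\begin{definition}[Failure probability and exponent]
For a threshold $c\ge0$, let
\begin{align*}
p^\star(c)&:=\inf_\pi\PP(\ell_\pi>c),\\
\I(c)&:=\max_{0\le\theta<\gamma^{-2}}\{\theta c/2-\Lambda(\theta)\}.
\end{align*}
$\hfill\square$
\end{definition}
Write $\ell_\theta$ for the loss of $\pi_\theta$. If $\I(c)>0$ and $\theta$
attains the maximum, Markov's inequality gives
\begin{equation}
p^\star(c)\le\PP(\ell_\theta>c)\le e^{-\I(c)}.
\label{eq:chernoff}
\end{equation}
We ask whether $\log(1/p^\star(c))/\I(c)$ tends to one as $\I(c)\to\infty$,
uniformly over all systems and thresholds, and at what rate.

Dividing the loss and $c$ by $\gamma^2$ changes neither $p^\star$ nor $\I$.
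In Sections~\ref{sec:certificate} and~\ref{sec:norm} we therefore take
$\gamma=1$.

\section{Tail certificates for arbitrary controllers}
\label{sec:certificate}
Fix $\theta\in(0,1)$ and write $M=M_\theta$. Define the tilted disturbance law
$\QQ$ by
\[
\frac{d\QQ}{d\PP}=e^X,\qquad X:=\frac\theta2\ell_\theta-\Lambda(\theta).
\]
Then $\QQ=\mathcal N(\mu,\Sigma)$ for some $\mu$, with
$\Sigma=(I-\theta M^\top M)^{-1}$. Let $\Sigma=LL^\top$ with $L$ lower
triangular, and write $w=\mu+L\xi$. Under $\QQ$ the vector $\xi$ is standard
Gaussian, and $\xi_{0:t}$ carries the same information as $w_{0:t}$.

If $\lambda_i\ge1$ are the eigenvalues of $\Sigma$, the divergence
$\K(\theta):=\mathrm{KL}(\QQ\|\PP)=\E_\QQ X$ satisfies
\begin{equation}
2\K(\theta)=\|\mu\|^2+\sum_i(\lambda_i-1-\log\lambda_i).
\label{eq:kl}
\end{equation}
The function $\theta'\mapsto\log\E_\PP e^{\theta'\ell_\theta/2}$ is smooth
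near $\theta$, lies above $\Lambda$, and touches it at $\theta$. Thus
$\Lambda'(\theta)=\E_\QQ\ell_\theta/2$, and
\begin{equation}
\K(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).
\label{eq:envelope}
\end{equation}
Our proxy is the norm of the closed-loop map $ML$ from $\xi$ to the
performance output. Since $L^\top L=I+\theta(ML)^\top ML$, we set
\begin{equation}
\lambda(\theta):=1+\theta\|ML\|_\op^2=\|\Sigma\|_\op .
\label{eq:proxy}
\end{equation}
We drop the argument $\theta$ of $\K$ and $\lambda$ when it is clear.

\subsection{Controller-dependent concentration}
\begin{proposition}[One proxy for three fluctuations]
\label{prop:proxy}
The control rows of $ML$ form a strictly anticausal matrix $U$. Moreover, for
every unit vector $e$, every controller $\pi$ and every $x\ge0$,
\begin{align}
\operatorname{Var}_\QQ\ip{e}{w}&\le\lambda,\label{eq:p1}\\
\operatorname{Var}_\QQ X&\le2\lambda\K,\label{eq:p2}\\
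\QQ\big(\tfrac\theta2(\ell_\pi-\ell_\theta)<-x\big)&\le e^{-x/\lambda}.
\label{eq:p3}
\end{align}
\end{proposition}
\begin{proof}
Perturb the input $v_t$ of $\pi_\theta$ by a small multiple of an affine
function $\phi(\xi_{0:t})$. The exponential moment is finite and smooth in the
size of the perturbation, so optimality gives $\E_\QQ\ip{z_t}{\phi}=0$, where
$z_t$ is control row $t$. As $z_t$ is affine in $\xi$, it has no constant term
and does not involve $\xi_{0:t}$. Thus the control rows of $z_{\pi_\theta}$
equal $U\xi$, with $U$ strictly anticausal.

Inequality~\eqref{eq:p1} follows from~\eqref{eq:proxy}. Up to a constant,
$X=\frac12\xi^\top(L^\top L-I)\xi+\mu^\top L\xi$. Therefore
\[
\operatorname{Var}_\QQ X=\tfrac12\sum_i(\lambda_i-1)^2+\mu^\top\Sigma\mu .
\]
For $y\ge1$ we have $(y-1)^2/(2y)\le y-1-\log y$, as one checks by
differentiation. Together with~\eqref{eq:kl}, this gives~\eqref{eq:p2}.

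Let $\delta$ be the difference between the inputs $v$ of $\pi$ and
$\pi_\theta$. Then
$\ell_\pi-\ell_\theta=\|\delta\|^2+2\ip{U^\top\delta}{\xi}$. Block $j$ of
$U^\top\delta$ depends only on $\xi_{0:j-1}$. Put
$\sigma^2=\lambda/\theta\ge\|U\|_\op^2$. Integrating out
$\xi_T,\dots,\xi_0$ in turn gives
\[
\E_\QQ\exp\Big(-\frac{\ip{U^\top\delta}{\xi}}{\sigma^2}
-\frac{\|U^\top\delta\|^2}{2\sigma^4}\Big)=1 .
\]
Since $\|U^\top\delta\|^2\le\sigma^2\|\delta\|^2$, it follows that
$\E_\QQ e^{-(\ell_\pi-\ell_\theta)/(2\sigma^2)}\le1$. Markov's inequality
proves~\eqref{eq:p3}.
\end{proof}

\subsection{Combining the tilt with a disturbance shift}
\begin{theorem}[Tail certificate]
\label{thm:certificate}
Let $0<\eta\le1/8$, let $\bar\I>0$ satisfy $\bar\I\ge\I(c)$, and put
$s=(1+3\eta)\bar\I$. Let $\theta$ minimize $(\Lambda(\theta)+s)/\theta$ over
$(0,1-\eta]$. Then $\K(\theta)\le s$. If, in addition,
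\begin{equation}
\lambda(\theta)\le\eta^2s/100,
\label{eq:condition}
\end{equation}
then every controller satisfies
\[
\PP(\ell_\pi>c)\ge e^{-(1+10\eta)\bar\I}.
\]
\end{theorem}
\begin{proof}
Exponential tilting is the classical route to large deviations lower
bounds~\cite{dembo,hns}. Near the breakdown point $\theta=1$, however, the
tilted law need not concentrate. We stop the tilt at $1-\eta$ and spend the
remaining divergence on a shift of the disturbances. The shift is chosen so
that no controller can cancel it for both signs.

\emph{Step 1: the size of the shift.}
The minimizer exists because the objective diverges as $\theta\downarrow0$.
By~\eqref{eq:envelope}, its derivative is $(\K-s)/\theta^2$. Hence $\K\le s$,
with equality unless $\theta=1-\eta$. Define $a\ge0$ by $a^2=2(s-\K)/\theta$.
In either case,
\begin{equation}
\K+a^2/2\le s/(1-\eta)\le(1+2\eta)s .
\label{eq:budget}
\end{equation}
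Since $\gamma=1$, there are a time $t$ and a unit vector $e$, supported on the
blocks $j\ge t$, with $\|H_te\|=1$. Put $\mu_e=\ip e\mu$, and let
$b_-\le0\le b_+$ be the roots of
\begin{equation}
b^2+2b\mu_e=a^2 .
\label{eq:roots}
\end{equation}
By~\eqref{eq:kl} and~\eqref{eq:budget}, $|\mu_e|\le\sqrt{2s}$ and
$a\le2\sqrt s$. Thus $|b_\pm|\le2|\mu_e|+a\le5\sqrt s$.

\emph{Step 2: the effect of the shift on the loss.}
Fix a controller $\pi$ with inputs $v$. Define two controllers $\pi_\pm$ by
\[
v_j^\pm(w)=\begin{cases}v_j(w),&j<t,\\
v_j(w+b_\pm e)+b_\pm(Ne)_j,&j\ge t.\end{cases}
\]
They are causal because $b_\pm e$ is deterministic. Let $f$ be the unit vector
$H_te$, padded with zeros in the control rows $j\ge t$. For $j<t$, the input
$v_j$ is unaffected by a shift along $e$. So~\eqref{eq:lifted} gives
\[
z_\pi(w+b_\pm e)=z_{\pi_\pm}(w)+b_\pm f .
\]
Also $\ip f{z_{\pi_\pm}(w)}=\ip f{z_\pi(w)}$. Expanding the square and
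using~\eqref{eq:roots},
\[
\ell_\pi(w+b_\pm e)=\ell_{\pi_\pm}(w)+a^2
+2b_\pm\big(\ip f{z_\pi(w)}-\mu_e\big).
\]
Since $b_-\le0\le b_+$, for every $w$ at least one sign satisfies
\begin{equation}
\ell_\pi(w+b_\pm e)\ge\ell_{\pi_\pm}(w)+a^2 .
\label{eq:shift}
\end{equation}

\emph{Step 3: concentration.}
Let $\mathcal G$ be the event on which
\begin{gather*}
|\ip e{w-\mu}|\le\eta\sqrt s/5,\qquad|X-\K|\le\eta s,\\
\tfrac\theta2(\ell_{\pi_\pm}-\ell_\theta)\ge-\eta s\quad\text{for both signs}.
\end{gather*}
By Proposition~\ref{prop:proxy}, Chebyshev's inequality
and~\eqref{eq:condition},
\[
\QQ(\mathcal G^c)\le\frac{25\lambda}{\eta^2s}+\frac{2\lambda}{\eta^2s}
+2e^{-\eta s/\lambda}\le\frac12 .
\]
Hence there is one root $b\in\{b_-,b_+\}$ for which~\eqref{eq:shift} holds on
a set $\mathcal G'\subseteq\mathcal G$ with $\QQ(\mathcal G')\ge1/4$. For
$w\in\mathcal G'$,
\begin{align*}
\tfrac\theta2\ell_\pi(w+be)&\ge\Lambda(\theta)+X-\eta s+\tfrac\theta2a^2\\
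&\ge\Lambda(\theta)+(1-2\eta)s .
\end{align*}
Now $(1-2\eta)s>\bar\I\ge\theta c/2-\Lambda(\theta)$. Thus $\ell_\pi>c$ on the
translate $\mathcal G'+be$.

\emph{Step 4: change of measure.}
Translating the Gaussian density and using~\eqref{eq:roots},
\begin{align*}
\PP(\mathcal G'+be)
&=\E_\PP\big[\mathbf 1_{\mathcal G'}\exp(-b\ip ew-b^2/2)\big]\\
&=\E_\QQ\big[\mathbf 1_{\mathcal G'}\exp(-X-\tfrac{a^2}2-b\ip e{w-\mu})\big]\\
&\ge\tfrac14\exp(-(1+4\eta)s),
\end{align*}
where the last line uses~\eqref{eq:budget} and the definition of $\mathcal G$.
As $\lambda\ge1$, condition~\eqref{eq:condition} gives $\eta s\ge\log4$. The
claim follows from $(1+5\eta)(1+3\eta)\le1+10\eta$.
\end{proof}

Condition~\eqref{eq:condition} concerns a single affine controller, while the
conclusion holds for all controllers. It remains to verify the condition
without information about the system.

\section{The closed-loop norm and uniform optimality}
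\label{sec:norm}
Identity~\eqref{eq:kl} gives $\lambda\le\kappa(1+\K)$, which is not enough
for~\eqref{eq:condition}. We show that causality improves this to a sublinear
bound.

\subsection{A sublinear bound on the proxy}
The next result is a finite-horizon matrix analogue of the higher
integrability of Helson--Szeg\H{o} weights~\cite{helson}. Its proof applies a
Phragm\'en--Lindel\"of argument to a triangular matrix, a technique familiar
from the theory of Volterra operators~\cite{gohberg}.

\begin{proposition}[Closed-loop norm]
\label{prop:norm}
Let $0<\eta\le1/8$ and $0<\theta\le1-\eta$. Then
\[
\lambda(\theta)\le\kappa\,\eta^{-3/2}\,(1+\K(\theta))^{1-\sqrt\eta/\pi}.
\]
\end{proposition}
\begin{proof}
Let $Y$ be the achievable map of norm one from Theorem~\ref{thm:leqg}, and set
\[
Z:=L^\top(I-\theta M^\top Y)L,\qquad F(\zeta):=(I+\zeta Z)^{-1}.
\]
We bound $F$ on a small circle in the complex plane and then apply Cauchy's
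estimate to $F'(0)=-Z$.

\emph{Step 1: $Z$ is triangular.}
By~\eqref{eq:achievable}, $M-Y$ vanishes on the rows of $D$, and its control
rows form a causal matrix $\Phi$. Since $L^\top(I-\theta M^\top M)L=I$,
\[
Z=I+\theta(ML)^\top(M-Y)L=I+\theta U^\top\Phi L .
\]
Here $\Phi L$ is causal and $U$ is strictly anticausal, so $U^\top\Phi L$ is
strictly block lower triangular. Hence $I+\zeta Z$ is invertible for every
$\zeta\ne-1$.

\emph{Step 2: a bound outside a sector.}
Put $\psi=\sqrt\eta/2$ and $\rho=\sqrt{1-\eta}$. We have
$\|\theta M^\top Y\|_\op\le\sqrt\theta\le\rho$. For a complex unit vector $x$,
therefore,
\[
x^*Zx=\|Lx\|^2(1-\omega)\quad\text{for some }|\omega|\le\rho .
\]
Choosing $x$ with $\|Lx\|^2=\lambda$ shows that
\begin{equation}
\|Z\|_\op\ge(1-\rho)\lambda\ge\eta\lambda/2 .
\label{eq:Zlower}
\end{equation}
For every $x$ we also have $|\arg x^*Zx|\le\arcsin\rho\le\pi/2-2\psi$. If
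$|\arg\zeta|\le\pi/2+\psi$, then $|\arg(\zeta x^*Zx)|\le\pi-\psi$, and so
$|1+\zeta x^*Zx|\ge\sin\psi$. This gives
\begin{equation}
\|F(\zeta)\|_\op\le1/\sin\psi\quad\text{if }|\arg\zeta|\le\pi/2+\psi .
\label{eq:sector}
\end{equation}

\emph{Step 3: a crude bound on a disc.}
Write $I+\zeta Z=L^\top\Psi(\zeta)L$, where
\[
\Psi(\zeta)=(1+\zeta)I-\theta M^\top(M+\zeta Y).
\]
Since $\Sigma\succeq I$, we have $\|F\|_\op\le\|\Psi^{-1}\|_\op$. Split the
space into the span of the eigenvectors of $\theta M^\top M$ with eigenvalue
above $1/36$, of dimension $r$, and its orthogonal complement. Partition
$\Psi$ accordingly.

Let $|\zeta|\le1/2$. Then $\|\sqrt\theta(M+\zeta Y)\|_\op\le3/2$, so
$\|\Psi\|_\op\le3$ and $\|\Psi_{22}-(1+\zeta)I\|_\op\le1/4$. Hence
$\|\Psi_{22}^{-1}\|_\op\le4$. The Schur complement
$S=\Psi_{11}-\Psi_{12}\Psi_{22}^{-1}\Psi_{21}$ has norm at most $39$, and it
is invertible by Step~1. Thus
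\[
g(\zeta):=r\log39-\log|\det S(\zeta)|
\]
is nonnegative and harmonic on $|\zeta|<1/2$. The matrix
$\Psi(0)=\Sigma^{-1}$ is block diagonal in this splitting, so
by~\eqref{eq:kl},
\[
g(0)=\sum_{i:\,\lambda_i>36/35}\log(39\lambda_i)\le\kappa\K .
\]
Harnack's inequality gives $g(\zeta)\le3g(0)$ for $|\zeta|\le1/4$. Moreover,
$\|S^{-1}\|_\op\le39^{r-1}/|\det S|\le e^{g}$. Block inversion now yields
$\|\Psi^{-1}\|_\op\le4+13^2e^{3g(0)}$, which is also valid when $r=0$.
Consequently, for some $E$ with $1\le E\le\kappa(1+\K)$,
\begin{equation}
\log\|F(\zeta)\|_\op\le E\quad\text{if }|\zeta|\le1/4 .
\label{eq:disc}
\end{equation}

\emph{Step 4: interpolation.}
The part of the disc not covered by~\eqref{eq:sector} is
\[
\Omega=\{\zeta:\ 0<|\zeta|<1/4,\ |\arg(-\zeta)|<\pi/2-\psi\}.
\]
With $q=\pi/(\pi-2\psi)$, the map $\zeta\mapsto y=(-4\zeta)^q$ sends $\Omega$
onto the right half of the unit disc. There, the bounded harmonic function
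\[
h(y)=\frac4\pi\operatorname{Re}\arctan y
=\frac2\pi\arctan\frac{2\operatorname{Re}y}{1-|y|^2}
\]
has boundary values $0$ on the diameter and $1$ on the arc. It satisfies
$h(y)\le\frac4\pi\arctan|y|\le2|y|$.

The function $\log\|F\|_\op$ is subharmonic. By~\eqref{eq:sector},
\eqref{eq:disc} and the maximum principle~\cite{ransford},
\[
\log\|F(\zeta)\|_\op\le\log\frac1{\sin\psi}+2E|4\zeta|^q\quad\text{on }\Omega.
\]
Together with~\eqref{eq:sector}, this gives $\|F\|_\op\le3/\sin\psi$ on the
whole circle $|\zeta|=\frac14(2E)^{-1/q}$. Cauchy's estimate yields
\[
\|Z\|_\op\le12\,(2E)^{1/q}/\sin\psi .
\]
Since $1/q=1-\sqrt\eta/\pi$ and $\sin\psi\ge\sqrt\eta/\pi$, the claim follows
from~\eqref{eq:Zlower}.
\end{proof}

\subsection{Tail optimality of risk-sensitive control}
Define
\[
\varepsilon(x):=640\pi^2\Big(\frac{\log\log x}{\log x}\Big)^2 .
\]
\begin{theorem}[Uniform tail optimality]
\label{thm:main}
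There is a universal constant $\I_0$ with the following property. For every
system~\eqref{eq:plant} satisfying Assumption~\ref{ass:convex} and every
threshold $c$ with $\I:=\I(c)\ge\I_0$,
\[
e^{-(1+\varepsilon(\I))\I}\le p^\star(c)\le\PP(\ell_\theta>c)\le e^{-\I},
\]
where $\theta$ attains the maximum defining $\I(c)$.
\end{theorem}
\begin{proof}
The upper bounds are~\eqref{eq:chernoff}. For the lower bound, apply
Theorem~\ref{thm:certificate} with $\bar\I=\I$ and $\eta=\varepsilon(\I)/10$,
which is at most $1/8$ for large $\I$. Then
\[
\I^{\sqrt\eta/\pi}=\log^8\I,\qquad\eta^{-7/2}\le\log^7\I .
\]
At the parameter selected in Theorem~\ref{thm:certificate} we have $\K\le s$.
Since $s\ge\I\ge1$, Proposition~\ref{prop:norm} gives
\[
\frac{\lambda}{\eta^2s}\le2\kappa\,\eta^{-7/2}\,\I^{-\sqrt\eta/\pi}
\le\frac{2\kappa}{\log\I}.
\]
So~\eqref{eq:condition} holds once $\I$ exceeds a universal constant.
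\end{proof}

\begin{remark}[Interpretation]
Along any sequence of systems and thresholds with $\I\to\infty$,
Theorem~\ref{thm:main} gives $\log(1/p^\star)\sim\I$. This covers long
horizons, moderate deviations, small noise, high thresholds and growing
dimension, in any combination. No limit of $\Lambda$ needs to exist, and the
optimal $\theta$ may approach the breakdown point at any speed.
\end{remark}

The same conclusion can be phrased in terms of risk measures. Let
$J=\inf_\pi\E\ell_\pi$ be the LQG value. For $\alpha\in(0,1)$, let
\begin{align*}
\mathrm{VaR}_\alpha(\ell)&=\inf\{c:\PP(\ell>c)\le\alpha\},\\
\mathrm{CVaR}_\alpha(\ell)&=\inf_c\{c+\alpha^{-1}\E(\ell-c)_+\},\\
E_\alpha&=\min_{0<\theta<\gamma^{-2}}
\tfrac2\theta\big(\Lambda(\theta)+\log\tfrac1\alpha\big).
\end{align*}
The last quantity is the optimal entropic value-at-risk. Let $\theta_\alpha$
attain it.

\begin{corollary}[Risk premiums]
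For all $\alpha$ below a universal constant and every system,
\begin{align*}
\big(1-2\varepsilon(\log\tfrac1\alpha)\big)(E_\alpha-J)
&\le\inf_\pi\mathrm{VaR}_\alpha(\ell_\pi)-J\\
&\le\inf_\pi\mathrm{CVaR}_\alpha(\ell_\pi)-J\\
&\le\mathrm{CVaR}_\alpha(\ell_{\theta_\alpha})-J\le E_\alpha-J .
\end{align*}
\end{corollary}
\begin{proof}
All inequalities but the first follow from the standard bounds
$\mathrm{VaR}_\alpha(\ell)\le\mathrm{CVaR}_\alpha(\ell)\le
t^{-1}\log(\E e^{t\ell}/\alpha)$ for $t>0$~\cite{evar}. For the first, put
$b=\log(1/\alpha)$ and $x=b/(1+2\varepsilon(b))$. For large $b$ we have
$x\ge\I_0$ and $\varepsilon(x)<2\varepsilon(b)$. The threshold
$c=\min_\theta2(\Lambda(\theta)+x)/\theta$ has $\I(c)=x$.
Theorem~\ref{thm:main} gives $p^\star(c)>\alpha$, so
$\mathrm{VaR}_\alpha(\ell_\pi)\ge c$ for every $\pi$. Jensen's inequality
gives $2\Lambda(\theta)/\theta\ge J$, and therefore
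$c-J\ge(x/b)(E_\alpha-J)$.
\end{proof}

For affine controllers the error term is polynomially small. This is the
benchmark for the next section.

\begin{proposition}[Affine controllers]
\label{prop:affine}
If $\I=\I(c)\ge51200$, every affine controller satisfies
\[
\PP(\ell_\pi>c)\ge\exp(-\I-47\,\I^{2/3}).
\]
\end{proposition}
\begin{proof}
View $z_\pi=Mw+m$ as an instance of~\eqref{eq:lifted} without inputs, with
$D=M$ and $d=m$. Its $H_\infty$ level is $\|M\|_\op\ge\gamma$ and its function
$\Lambda$ dominates the original one. Its exponent at $c$ is therefore at most
$\I$. Rescale so that $\|M\|_\op=1$. Then
$\lambda(\theta)=1/(1-\theta)\le1/\eta$ for $\theta\le1-\eta$. So
\eqref{eq:condition} holds with $\bar\I=\I$ and $\eta=(100/\I)^{1/3}\le1/8$,
and Theorem~\ref{thm:certificate} applies.
\end{proof}

\begin{remark}[Computation]
The constant $\I_0$ produced by the proof is far too large for numerical use.
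For a specific system, one can check~\eqref{eq:condition} directly. This takes
a scalar search over LEQG designs and one operator norm. Along a family on
which $\lambda$ stays bounded, Theorem~\ref{thm:certificate} gives
$\log(1/p^\star)\le\I+O(\sqrt\I)$.
\end{remark}

\section{An example where nonlinear feedback helps}
\label{sec:example}
We now show that $\varepsilon(\I)$ in Theorem~\ref{thm:main} cannot be
replaced by any negative power of $\I$.

\begin{theorem}[Polylogarithmic gap]
\label{thm:example}
There are systems~\eqref{eq:plant} with two states, scalar input and output,
and temporally correlated noise, and thresholds $c$ with $\I=\I(c)$
arbitrarily large, such that
\[
p^\star(c)\le\exp\Big(-\I-\frac{\I}{\kappa\log^6\I}\Big).
\]
\end{theorem}
By Proposition~\ref{prop:affine}, this exponent exceeds that of every affine
controller by a factor $1+\Omega(1/\log^6\I)$. The rest of the section proves
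the theorem.

\subsection{Half-order integrator}
We specify the tilted law first and derive the true law from it. Let $T$ be
large, and put $n=1+\log T$ and $\beta=20Tn$. Let
$\sigma_j=\binom{2j}{j}4^{-j}\le(j+1)^{-1/2}$ be the Taylor coefficients of
$(1-\zeta)^{-1/2}$. They satisfy
\[
\sum_{j<T}\sigma_j^2\le n,\qquad\sum_{i=0}^j\sigma_i\sigma_{j-i}=1 .
\]
Under $\QQ$, let $\xi_1,\dots,\xi_T$ be independent standard Gaussians. Define
\[
q_t=\sum_{k=t+1}^T\sigma_{k-t-1}\xi_k,\qquad
W_t=\frac1{\sqrt T}\sum_{k=1}^t\xi_k ,
\]
for $0\le t<T$ and $0\le t\le T$ respectively. Set $q_t=0$ for all other
integers $t$. Then $\E_\QQ\|q\|^2\le Tn$, and
\begin{equation}
\sum_{j\ge0}\sigma_jq_{t+j}=\sqrt T\,(W_T-W_t),\qquad0\le t\le T.
\label{eq:half}
\end{equation}

The input $u_t$ may depend on $\xi_1,\dots,\xi_t$, and the loss is
\[
\ell_\pi=\|u+q\|^2+(W_T+\beta)^2 .
\]
Let $\ell_0$ be the loss of $u=0$. Put $c=\E_\QQ\ell_0$ and
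$\widehat\ell=\ell_0-c$. The true law $\PP$ is the Gaussian law given by
\begin{equation}
\frac{d\PP}{d\QQ}=e^{-\I-\widehat\ell/2},\qquad
\I:=\log\E_\QQ e^{-\widehat\ell/2}.
\label{eq:truelaw}
\end{equation}
This is an instance of~\eqref{eq:plant}, with $x_0=0$, $y_0=0$, $y_t=\xi_t$,
$Q_t=I$, $R_t=0$ and
\[
x_{t+1}=\big(u_t+q_t,\ (W_T+\beta)\mathbf 1_{\{t=T-1\}}\big).
\]

We check that $\I=\I(c)$. By~\eqref{eq:truelaw}, $\mathrm{KL}(\QQ\|\PP)=\I$.
Under $\QQ$, the variable $q_t$ is centered and independent of $u_t$, so
$\E_\QQ\ell_\pi\ge c$ for every controller. Jensen's inequality under $\QQ$
then gives $\log\E_\PP e^{\theta\ell_\pi/2}\ge\theta c/2-\I$. Equality holds
for $\theta=1$ and $u=0$. This affine controller has a finite exponential
moment at $\theta=1$, so $\gamma<1$ and $\theta=1$ is admissible.

By~\eqref{eq:half} with $t=0$, we have $|W_T|\le\sqrt{n/T}\,\|q\|$. Hence
\begin{align}
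\widehat\ell&=\|q\|^2+W_T^2+2\beta W_T-\E_\QQ\|q\|^2-1\label{eq:lhat}\\
&\ge\|q\|^2-40\sqrt{Tn^3}\,\|q\|-2Tn .\label{eq:lhatlower}
\end{align}
In particular, $\widehat\ell\ge-402\,Tn^3$. On the other hand, the event
$\{-2\le W_T\le-1,\ \|q\|^2\le20Tn\}$ has $\QQ$-probability at least
$0.13-0.05$, and $\widehat\ell\le-19Tn$ on it. For large $T$, therefore,
\begin{equation}
T\le\I\le201\,Tn^3 .
\label{eq:Isize}
\end{equation}

\subsection{A switching controller}
Let $\tau$ be the first time at which $|W_t|\ge1$, with $\tau=\infty$ if there
is none. For $0\le t<T$, put
\[
f_t=\begin{cases}1+W_t,&t<\tau,\\1+\operatorname{sign}W_\tau,&t\ge\tau,
\end{cases}
\]
and put $f_t=0$ for all other integers. Thus $0\le f_t\le2$. Let $\mathsf S$
be the $T\times T$ lower triangular Toeplitz matrix with entries
$\sigma_{t-j}$. We use the causal controller
\[
u=\frac{\Delta}{\sqrt T}\,\mathsf S^{-1}f,\qquad
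\Delta:=\frac{T}{14000\,n^3}.
\]
Since $\ip uq=\sum_k\xi_k(\mathsf Su)_{k-1}$, its loss is
\begin{equation}
\ell_\pi=\ell_0-\Delta G+\|u\|^2,
\label{eq:exloss}
\end{equation}
where $G:=-2\sum_{k=1}^Tf_{k-1}(W_k-W_{k-1})$. One may view $G$ as the gain of
a trading strategy on $W$. We bound it path by path, in the spirit
of~\cite{shafer}.

\begin{proposition}[Gain and control effort]
\label{prop:pathwise}
Let $V_t=\sum_{k=1}^t(W_k-W_{k-1})^2$. For every $\xi$,
\begin{align}
G&\ge\min\{1,V_T\}-4(W_T)_+,\label{eq:gain}\\
\|u\|^2&\le\frac{\Delta^2}T\Big(\frac{\|q\|^2}T+16n\Big).\label{eq:effort}
\end{align}
\end{proposition}
\begin{proof}
Put $m=\min\{\tau,T\}$. The terms of $G$ with $k\le m$ telescope to
$1-(1+W_m)^2+V_m$. If $\tau=\infty$, then $|W_T|<1$ and
\[
G=V_T-2W_T-W_T^2\ge V_T-3(W_T)_+ .
\]
Otherwise, the overshoot $o=|W_\tau|-1$ satisfies $o^2\le V_\tau$. If
$W_\tau<0$, then $G=1-o^2+V_\tau\ge1$. If $W_\tau>0$, then
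\[
G=1-(2+o)^2+V_\tau-4(W_T-1-o)\ge1-4W_T .
\]
This proves~\eqref{eq:gain}.

For a square-summable sequence $g$, write
$\hat g(\varphi)=\sum_tg_te^{it\varphi}$. With $c_k=4/(\pi(4k^2-1))$, the
Fourier series of $|\sin(\varphi/2)|$ gives
$|1-e^{i\varphi}|=\sum_{k\ge1}c_k|1-e^{ik\varphi}|^2$. By Parseval's identity,
\begin{align*}
\mathcal E(g)&:=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\varphi}|\,
|\hat g(\varphi)|^2d\varphi\\
&=\sum_{j<k}c_{k-j}(g_j-g_k)^2 .
\end{align*}
The vector $\mathsf S^{-1}f$ consists of the first $T$ coefficients of
$(1-e^{i\varphi})^{1/2}\hat f$. Therefore
$\|\mathsf S^{-1}f\|^2\le\mathcal E(f)$.

Split the integers into $(-\infty,-1]$, $[0,m-1]$, $[m,T-1]$ and $[T,\infty)$.
The sequence $f$ vanishes on the outer intervals and is constant on the third.
We have $\sum_{k\ge j}c_k=2/(\pi(2j-1))\le1/j$. Hence the pairs that leave one
of the two inner intervals through a given end contribute at most $4n$ to
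$\mathcal E(f)$. It follows that
\[
\mathcal E(f)\le16n+\sum_{0\le j<k\le T}c_{k-j}(W_j-W_k)^2 .
\]
To bound the last sum, let $0<r<1$ and
$g^{(r)}_t=\sum_{j\ge0}r^j\sigma_jq_{t+j}$. Then
$\hat g^{(r)}=(1-re^{-i\varphi})^{-1/2}\hat q$. Since
$|1-re^{-i\varphi}|\ge\sqrt r\,|1-e^{i\varphi}|$, we obtain
$\mathcal E(g^{(r)})\le r^{-1/2}\|q\|^2$. Keep only the pairs in $[0,T]$ and
let $r\uparrow1$. By~\eqref{eq:half}, the sum is at most $\|q\|^2/T$, which
proves~\eqref{eq:effort}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}
We bound $\widehat\ell$ from below on the failure event $\{\ell_\pi>c\}$.
If $\|q\|^2\ge1700\,Tn^3$, then $\widehat\ell\ge T$ by~\eqref{eq:lhatlower}.
If $W_T\ge1/16$, then $\widehat\ell\ge\beta/8-Tn-1\ge T$ by~\eqref{eq:lhat}.
In the remaining case, Proposition~\ref{prop:pathwise} gives
\[
\|u\|^2\le1716\,\Delta^2n^3/T\le\Delta/8,\qquad G\ge\min\{1,V_T\}-\tfrac14 .
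\]
By~\eqref{eq:exloss}, failure then implies
\[
\widehat\ell>\Delta G-\|u\|^2\ge\Delta\big(\min\{1,V_T\}-\tfrac38\big).
\]
In all three cases, failure implies $\widehat\ell\ge-3\Delta/8$, and it
implies $\widehat\ell\ge\Delta/8$ when $V_T\ge1/2$.

Under $\QQ$, the variable $TV_T$ is chi-square with $T$ degrees of freedom, so
$\QQ(V_T<1/2)\le e^{-T(\log2-1/2)/2}\le e^{-T/12}$. By~\eqref{eq:truelaw}, for
large $T$,
\[
\PP(\ell_\pi>c)\le e^{-\I}\big(e^{-\Delta/16}+e^{3\Delta/16-T/12}\big)
\le e^{-\I-\Delta/20}.
\]
Finally, \eqref{eq:Isize} gives $\I\to\infty$, $n\le2\log\I$ and
$\Delta\ge\I/(\kappa n^6)$. $\hfill\blacksquare$

\section{Conclusion and Future Work}
We showed that risk-sensitive control attains the optimal failure exponent of
the linear-quadratic-Gaussian problem up to a factor that tends to one as
failure becomes rare. The comparison is with all nonlinear output-feedback
controllers, and it is uniform over systems and horizons. One closed-loop norm
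governs the argument, and causality forces that norm to grow sublinearly in
the divergence of the tilted law. The worst-case relative error lies between
constant multiples of $1/\log^6\I$ and $(\log\log\I/\log\I)^2$. Open questions
include the exact power of the logarithm, the rate for systems of bounded
order driven by white noise, and extensions to decentralized information.

\end{document}
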